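# Beyond ω-Regularity in Reinforcement Learning: Chance and Choice Fail, an Adversary Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-theoretic reinforcement learning (RL) turns a requirement into a finite machine that pays scalar rewards. The translations in use add two resources to a deterministic automaton: choices resolved by the learner, as in good-for-MDPs automata, and coins whose bias is a hyperparameter. These resources are powerful. With vanishing biases, three states suffice to compare unbounded counts, and so to evaluate a non-regular property on every Markov chain. This raises the question of whether such machines can take RL beyond the ω-regular objectives.

This paper shows that they cannot, and that an opponent can. Suppose that, on every finite Markov decision process, a Borel property is captured by a machine of bounded size with choices and coins, designed with full knowledge of that process. We prove that the property is then ω-regular, up to a set that is null for all finite Markov chains. If some moves of the machine belong to an adversary, the barrier disappears: we give a translation of linear size for Rabin conditions whose pairs also carry mean-payoff constraints.

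## 1 Introduction

Model-free RL optimizes scalar rewards, whereas requirements on safety-critical systems are sets of infinite behaviors. Reward translations bridge the gap by running a finite machine alongside the environment, which is modeled as a Markov decision process (MDP). Such translations exist for all ω-regular requirements [7, 15, 17]. They use hyperparameters that must suit the environment, and for discounted rewards this dependence cannot be avoided [3].

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [19] identified an obstruction to this approach: a deterministic Rabin automaton cannot, in general, be given rewards on its own transition structure. The obstruction concerns the presentation of the requirement. It vanishes if one adds finite memory, or lets the learner resolve choices as in good-for-MDPs automata [16]. Other translations let the machine toss coins [15, 20] or give moves to an opponent [18]. *We ask which of these resources change the class of requirements that can be translated at all.*

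Coins are a serious candidate. Probabilistic automata recognize non-regular languages [4, 13], and a reward machine can use rare coin outcomes to compare the lengths of arbitrarily long blocks (Example 1). A pumping argument on the states of the machine therefore cannot settle the question, and neither can any argument that tests the machine on Markov chains alone.

Our first result (Theorem 1) is that choice and chance together yield only the ω-regular properties. We assume nothing about the machine beyond a bound on its size. Its transitions, probabilities, rewards, and discount factors may all depend on the environment. Our second result (Theorem 2) is that an adversary yields more. Alternation was introduced in this setting for succinctness [18], and it turns out to add expressive power as well.

**Table 1.** Resources of a finite reward machine and their reach.

| Resources | Task | Beyond ω-regular? |
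|---|---|---|
| chance | evaluation of Markov chains | yes (Example 1) |
| chance, choice | control of MDPs | no (Theorem 1) |
| chance, choice, adversary | control of MDPs | yes (Theorem 2) |

The closest characterization of ω-regularity is due to Bouyer, Randour, and Vandenhove [5]. It assumes finite chromatic memory for both players on infinite graphs. We use only finite environments and assume nothing about the complement of the property. Work on the reward hypothesis [1, 6] concerns Markov rewards. Le et al. [22] translate ω-regular objectives to average rewards by machines that grow with the environment. The learning methods of [20, 21] optimize mean payoff subject to an ω-regular constraint, whereas Theorem 2 maximizes the probability of a joint event.

Section 2 fixes the model. Section 3 replaces a family of translations by one machine with infinitesimal probabilities, and Sect. 4 derives closure properties from it. Section 5 proves the impossibility theorem, Sect. 6 gives the adversarial translation, and Sect. 7 concludes.

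## 2 Markov Decision Processes and Reward Machines

### 2.1 Optimal Strategies Against Properties

Fix a finite alphabet $\Sigma$. An *MDP* $\mathcal M$ has finitely many states, an initial distribution, and a finite nonempty set of actions at each state. An action is a distribution over finitely many *edges*, each of which has a letter and a target state. Edges have positive probability. A *chain* is an MDP with one action per state. We write $\Pr_{\mathcal C}$ for the law of the word emitted by a chain $\mathcal C$, and $\Pr_s$ if it starts in state $s$. For $u\in\Sigma^*$, the MDP $u\mathcal M$ emits $u$ and then behaves as $\mathcal M$.

A *property* is a Borel set $W\subseteq\Sigma^\omega$. Let $\mathrm{PSem}(\mathcal M)$ be the supremum of the probability of $W$ over finite-memory strategies. These may randomize both their actions and their memory updates.

**Definition 1 (Markov Equivalence).** *Two properties are Markov equivalent if their symmetric difference has probability zero in every chain.*

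No finite-memory controller in a finite environment can distinguish such properties. They contain the same ultimately periodic words, since each such word is emitted by a chain.

### 2.2 Optimal Strategies Against Reward Machines

The following definition extends the reward machines of [27].

**Definition 2 (Reward Machine).** *A reward machine $\mathcal R$ has a finite set of states $Q$, an initial state $q_0$, and a finite set of moves $B$. Each $(q,a,b)\in Q\times\Sigma\times B$ determines a distribution on successor states $q'$. Each transition $(q,a,b,q')$ carries a real reward and a discount factor in $[0,1)$. The size of $\mathcal R$ is $\max(|Q|,|B|)$.*

In the product $\mathcal M\times\mathcal R$, the learner sees both states. It picks an action, observes the resulting edge, and picks a move. The machine then takes a transition on the letter of that edge. The *return* is $\sum_i r_i\prod_{j<i}\lambda_j$, and $\mathrm{Val}_{\mathcal R}(\mathcal M)$ is its maximal expectation. Some positional strategy is optimal from every product state [26], and "optimal" has this meaning below. A positional strategy of the product induces a finite-memory strategy on $\mathcal M$, which simulates the machine.

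When describing MDPs, we also use silent steps, which form no cycle and during which the machine idles. They can be removed by merging each silent stretch with the next labeled edge and using contingent plans as actions. This changes neither $\mathrm{PSem}$ nor $\mathrm{Val}$.

**Definition 3 (Translatability).** *A machine is $\eta$-correct for $W$ on $\mathcal M$ if every optimal positional strategy of the product induces a strategy that satisfies $W$ with probability at least $\mathrm{PSem}(\mathcal M)-\eta$. The property $W$ is translatable if there is an $n$ such that, for every $\mathcal M$ and every $\eta>0$, some machine of size at most $n$ is $\eta$-correct on $\mathcal M$.*

This requirement is deliberately weak. Demanding exact optimality, optimality among all strategies, or a fixed transition structure would only strengthen it.

*Example 1.* Let $\Sigma=\{a,\#\}$, and call the number of $a$'s between two consecutive $\#$'s a *gap*. Let $W$ require that the least gap occurring infinitely often exists and is even. Pumping the words $(a^i\#a^j\#)^\omega$ shows that $W$ is not Markov equivalent to an ω-regular language.

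Consider a machine with states *even*, *odd*, and *idle*. The letter $\#$ leads to *even*. The letter $a$ swaps *even* and *odd* with probability $\varepsilon$, and otherwise leads to *idle*. A $\#$ read outside *idle* has discount $1-\varepsilon$, and pays $\varepsilon$ if it is read in *even*. All other steps pay nothing and have discount $1-e^{-1/\varepsilon}$.

Read discounts as survival probabilities. A gap $i$ then ends the run with probability about $\varepsilon^{i+1}$, and the expected return is the probability of ending on an even gap. On every chain, this tends to the probability of $W$ as $\varepsilon\to0$.

The weakness of this machine is that a learner can watch the coins and alter a gap only when they have been lucky. We show that every machine for a non-regular property has such a weakness.

## 3 Limit Machines

In Sects. 3, 4, and 5.1, $W$ is translatable with bound $n$, and not all chains give $W$ the same probability.

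### 3.1 From Rewards to Costs

Let $K$ be an ultrapower of $\mathbb R$. We write $x\approx y$ if $x-y$ is infinitesimal. A *cost machine* over $K$ assigns to each $(q,a,b)$ a cost $c(q,a,b)\ge0$ and a distribution $P(q,a,b,\cdot)$ on $Q\cup\{\dagger\}$. The outcome $\dagger$ stops the run and has positive probability.

Let $\mathrm{Cost}(\mathcal M)\in K$ be the least expected total cost in the product. MDPs always have real probabilities. By Łoś's theorem, the Bellman equations and the other usual facts about finite discounted MDPs hold over $K$.

**Lemma 1 (Limit Machine).** *There is a cost machine with $n$ states over some $K$ such that $\mathrm{Cost}(\mathcal M)\approx1-\mathrm{PSem}(\mathcal M)$ for every MDP $\mathcal M$.*

*Proof.* For every finite family $\mathcal F$ of MDPs, some machine of size at most $n$ satisfies

$$\mathrm{PSem}(\mathcal M)>\mathrm{PSem}(\mathcal M')\ \Longrightarrow\ \mathrm{Val}(\mathcal M)>\mathrm{Val}(\mathcal M')\tag{1}$$

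on $\mathcal F$. To see this, consider the MDP that draws a random pair satisfying the premise and lets the learner choose which of the two to play. If (1) fails for a pair, then some optimal positional strategy chooses $\mathcal M'$ there. For small $\eta$, this contradicts $\eta$-correctness.

Pad these machines to exactly $n$ states and moves. Take an ultrafilter on the finite families that contains $\{\mathcal F:\mathcal M\in\mathcal F\}$ for every $\mathcal M$. The ultraproduct of the machines is a reward machine over $K$ that satisfies (1) for all MDPs. Let $r(q,a,b)$ be its expected reward. Let $P(q,a,b,q')$ be the transition probability times the discount, and assign the remaining mass to $\dagger$.

Replacing $r$ by $\alpha r+\beta P(\cdot,\dagger)$ with $\alpha>0$ replaces $\mathrm{Val}$ by $\alpha\mathrm{Val}+\beta$. We may thus assume that $\mathrm{Val}=\mathrm{PSem}$ on two chains with probabilities $p_0<p_1$. Both functions are affine under random initial choices between MDPs. Hence they agree on the mixtures of these two chains, whose values fill $[p_0,p_1]$.

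Now mix an arbitrary $\mathcal M$, with a small real weight, into the mixture of value $(p_0+p_1)/2$. Comparing the result by (1) with mixtures of slightly larger and slightly smaller value gives $\mathrm{Val}(\mathcal M)\approx\mathrm{PSem}(\mathcal M)$.

Finally, we use a test MDP in the style of [19], with one state and one action per letter. Its $\mathrm{PSem}$ is 1, by Lévy's zero–one law applied to the chain with probability $p_1>0$. Let $\varphi(q)$ be its optimal return from machine state $q$, and shape the rewards with this potential [25]:

$$c(q,a,b)=\varphi(q)-r(q,a,b)-\sum_{q'\in Q}P(q,a,b,q')\,\varphi(q').$$

The Bellman equation gives $c\ge0$. Telescoping gives $\mathrm{Cost}(\mathcal M)=\varphi(q_0)-\mathrm{Val}(\mathcal M)$, and $\varphi(q_0)\approx1$. ∎

We fix this cost machine. Its costs may be infinitely large.

An *annotation* of a letter $a$ is a map $\beta:Q\to B$. The annotated letter $\hat a=(a,\beta)$ has a matrix $M_{\hat a}$ indexed by $Q\cup\{\dagger,\mathsf c\}$. Row $q$ contains $P(q,a,\beta(q),\cdot)$, with $c(q,a,\beta(q))$ in column $\mathsf c$. Rows $\dagger$ and $\mathsf c$ are those of the identity. For an annotated word $\hat x$, the product $M_{\hat x}$ of these matrices records the final distribution and the accumulated cost.

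### 3.2 Magnitudes

For $x,y\ge0$ in $K$, write $x\lesssim y$ if $x\le Ny$ for some integer $N$, and $x\asymp y$ if this holds in both directions. The *magnitude* $[x]$ is the $\asymp$-class of $x$. Magnitudes are totally ordered, $[xy]=[x][y]$, and $[x+y]=\max([x],[y])$. Positive reals have magnitude 1.

Let $\Gamma$ consist of $0$ and all finite products of magnitudes of probabilities of the machine. By Dickson's lemma, *$\Gamma$ has no infinite strictly increasing sequence*. This remains true after adding the products of $\Gamma$ with the magnitudes of the finitely many costs.

A *cost chain* has a finite state set $Z$, distributions $P(z,\cdot)$ on $Z\cup\{\dagger\}$ with values in $K$, and costs $c(z)\ge0$. We require $\dagger$ to be reachable from every state. Let $g(z)$ be the expected total cost from $z$. Perturbation bounds of the following kind are familiar from the study of probabilistic automata [11].

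**Lemma 2 (Stability).**

1. *Replacing the probabilities and costs by others of the same magnitudes preserves every $[g(z)]$.*
2. *Let $v:Z\to K_{\ge0}$ and $v(\dagger)=0$. Then $v\lesssim g$, provided that, for all $z$,*
$$\sum_{z'}P(z,z')\,(v(z)-v(z'))^+\ \lesssim\ c(z)+\sum_{z'}P(z,z')\,(v(z')-v(z))^+ .\tag{2}$$
3. *If every state has a path of magnitude 1 to $\dagger$, then the expected number of visits to $z'$ from $z$ has the largest magnitude of a path from $z$ to $z'$.*

*Proof.* The function $g$ solves $\sum_{z'\ne z}P(z,z')(g(z)-g(z'))=c(z)$, with $g(\dagger)=0$. By the matrix-tree theorem [10], entry $(z,z')$ of the inverse of this system is a ratio of two sums of products of transition probabilities. The denominator ranges over the spanning trees directed towards $\dagger$. The numerator ranges over the spanning forests with roots $\dagger$ and $z'$ in which $z$ leads to $z'$. The formula has no subtractions, and it does not require the rows to sum to one. This proves the first claim.

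For the second claim, multiply the costs, and the transitions along which $v$ increases, by a large integer. By (2), $v$ satisfies the new system with $\le$ in place of $=$. The inverse is nonnegative, so $v$ is at most the new solution, which has the same magnitudes as $g$.

For the third claim, the denominator has magnitude 1. Every forest in the numerator contains a path from $z$ to $z'$, and its other factors are at most 1. This gives the upper bound, and the lower bound is immediate. ∎

Several MDPs below proceed in rounds. Under a fixed strategy, a round has a matrix of the same format as $M_{\hat x}$. Chance will always be able to finish a round, and every machine step has an outcome of magnitude 1. By Lemma 2(3), each entry of the matrix therefore has the magnitude of its best path. For column $\mathsf c$, the last step of a path contributes its cost in place of its probability.

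### 3.3 Residuals

A *residual* is the Markov equivalence class of a set $u^{-1}W=\{w:uw\in W\}$.

**Lemma 3.** *There are at most $2^{n+1}$ residuals.*

*Proof.* For a chain $\mathcal C$, let $g_{\mathcal C}(q)$ be the least cost from machine state $q$. Then

$$\mathrm{Cost}(u\mathcal C)=\min_{\hat u}\Big(M_{\hat u}(q_0,\mathsf c)+\sum_{q\in Q}M_{\hat u}(q_0,q)\,g_{\mathcal C}(q)\Big),$$

where $\hat u$ ranges over the annotations of $u$.

Take finitely many chains, and let $\hat u$ be optimal for their uniform mixture. By Lemma 1, the minimum for the mixture is infinitesimally close to the average of the individual minima. Hence this one $\hat u$ is optimal, up to an infinitesimal, for each of the chains. Every finite submatrix of the real matrix $(1-\Pr_{\mathcal C}(u^{-1}W))_{u,\mathcal C}$ is thus infinitesimally close to a matrix of rank at most $n+1$. Its minors of order $n+2$ vanish, so its own rank is at most $n+1$.

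Let $u_1,\dots,u_N$ have distinct residuals, and let $\chi(w)\in\{0,1\}^N$ indicate the $i$ with $u_iw\notin W$. The vectors $\mathbb E_{\mathcal C}[\chi]$ span a space $\Lambda$ of dimension at most $n+1$. A chain conditioned on a finite prefix is again a chain. So, if a linear form vanishes on $\Lambda$, its value on $\chi$ integrates to zero over every cylinder. It follows that $\chi\in\Lambda$ almost surely in every chain.

Choose at most $n+1$ vectors of $\Lambda\cap\{0,1\}^N$ whose span contains that set. Two coordinates that agree on these vectors have the same residual. Hence $N\le2^{n+1}$. ∎

The residuals form a deterministic automaton, whose transitions we write $\rho\mapsto\rho a$. For each residual $\rho$, fix a word $u_\rho$ that reaches it.

## 4 Closure Properties of Winning Components

A *loop* at $\rho$ is a nonempty word $t$ with $\rho t=\rho$. It is *winning* if $u_\rho t^\omega\in W$, and *losing* otherwise. An annotation $\hat t$ is *cheap* if $\hat u_\rho\hat t^\omega$ has infinitesimal cost for some annotation $\hat u_\rho$. By Lemma 1, a loop is winning if, and only if, it has a cheap annotation.

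**Definition 4 (Component).** *A component is an irreducible chain whose states $s$ carry residuals $\rho(s)$, such that $\rho(s')=\rho(s)a$ for every $a$-edge from $s$ to $s'$. Its factors are the labels of its finite paths, with each letter tagged by the current residual.*

In a component, $s\mapsto\Pr_s(\rho(s))$ is harmonic and hence constant. By Lévy's law, the constant is 1 or 0, and we call the component *winning* or *losing* accordingly. If a chain is run together with the residual automaton, then almost surely $W$ holds exactly when the run enters a winning bottom component.

### 4.1 Factors

The next lemma holds over any finite alphabet and does not involve the machine.

**Lemma 4 (Common Graph).** *Let $\mathcal C$ and $\mathcal D$ be irreducible chains with the same labels of finite paths, and let $d$ be a state of $\mathcal D$. Then $\Pr_d$-almost all words can be partitioned into finitely many events $E$ of positive probability with the following property. For some state $c$ of $\mathcal C$ with $\Pr_c(E)>0$, the laws $\Pr_c(\cdot\mid E)$ and $\Pr_d(\cdot\mid E)$ are generated by two chains with the same labeled graph and the same initial state. Any $c$ that can read every word readable from $d$ may be used for all $E$.*

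*Proof.* Work in the disjoint union of the two graphs. Let $\mathrm{dom}(w)$ be the set of states from which the finite or infinite word $w$ can be read. Call a readable finite word $w$ *stable* if $\mathrm{dom}(ww')\in\{\mathrm{dom}(w),\emptyset\}$ for all finite $w'$.

Words induce relations on states, and these form a finite monoid. Choose a word $w_0$ whose relation is $\mathcal J$-minimal among the nonempty ones. If $w$ contains $w_0$ and $ww'$ is readable, then the relations of $w$ and $ww'$ are $\mathcal J$-equivalent. By finiteness they are $\mathcal R$-equivalent, and so they have the same domain. Thus every readable word containing $w_0$ is stable.

Almost every run of either chain emits $w_0$. The domain of its label therefore belongs to $\mathcal S=\{\mathrm{dom}(w):w\text{ stable}\}$. For $S\in\mathcal S$, let $E_S$ be the set of infinite words with domain $S$. For a state $s$ of either chain, $\Pr_s(E_S)>0$ if, and only if, $s\in S$. Every $S\in\mathcal S$ meets both chains.

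Form a graph on the triples $(c,d,S)$ with $c,d\in S\in\mathcal S$. It has an $a$-edge to $(c',d',S')$ if $c\to c'$ and $d\to d'$ are $a$-edges and $S$ is the set of $a$-predecessors of $S'$. Give $(a,c',S')$ its conditional probability

$$p_{\mathcal C}(c,a,c')\,\Pr\nolimits_{c'}(E_{S'})\,/\,\Pr\nolimits_c(E_S),$$

and divide it equally among the admissible $d'$, of which there is at least one. This chain gives every edge positive probability and generates $\Pr_c(\cdot\mid E_S)$. Exchanging the roles of $\mathcal C$ and $\mathcal D$ generates $\Pr_d(\cdot\mid E_S)$ on the same graph. The required events are the $E_S$ with $d\in S$. ∎

**Lemma 5.** *Two components with the same factors are both winning or both losing.*

*Proof.* Let $\mathcal C$ be winning. Apply Lemma 4 over the tagged alphabet, so that $c$ and $d$ carry the same residual $\rho$. Prefix both conditioned chains with $u_\rho$. The first satisfies $W$ almost surely and so has infinitesimal cost. By Lemma 2(1), so does the second. Hence $\Pr_d(\rho)>0$, and $\mathcal D$ is winning. ∎

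We use the following theorem of Ehrenfeucht, Haussler, and Rozenberg [12]: *a set of finite words is regular if it is upward closed in a well-quasi-order that is compatible with concatenation on both sides.*

**Lemma 6 (From Loops to Components).** *Let $t_1,t_2,\dots$ be closed paths at a state $s$ of a component $\mathcal C$, such that every finite path of $\mathcal C$ occurs in all but finitely many of them. If their labels are all winning (all losing) at $\rho=\rho(s)$, then $\mathcal C$ is winning (losing).*

*Proof.* Suppose that annotations $\hat t_k$ are given. Order annotated words of edges by putting $\hat x$ below $\hat y$ when $[M_{\hat y}]\le[M_{\hat x}]$ entrywise. This is a compatible well-quasi-order. After passing to a subsequence, all $\hat t_k$ lie above $\hat t_1$. The set $\mathcal X$ of nonempty annotated closed paths at $s$ that lie above $\hat t_1$ is regular.

A random walk on an automaton for $\mathcal X$ gives a component $\mathcal D$ with a state $d$ whose excursions spell exactly the words of $\mathcal X$. It emits every path of $\mathcal C$. By Lemma 2(3), the matrix of one excursion has magnitude $[M_{\hat t_1}]$. By Lemma 2(1), following the annotations in $\mathcal D$ costs the same, in magnitude, as following $\hat t_1^\omega$. This holds from every machine state.

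If all $t_k$ are winning, choose cheap annotations. Then $\mathcal D$ is winning, and so is $\mathcal C$ by Lemma 5.

For the other claim, suppose that $\mathcal C$ is winning. An optimal positional strategy for $u_\rho\mathcal C$, with $\mathcal C$ started at $s$, annotates $u_\rho$ and every edge of $\mathcal C$, and has infinitesimal cost. Carry out the construction using only this annotation of the edges. The expected cost then depends only on the law of the sequence of edges.

Apply Lemma 4 over the alphabet of edges, with $c=s$. Since costs are nonnegative, the cost under each $\Pr_s(\cdot\mid E)$ is infinitesimal. By Lemma 2(1), so is the cost under each $\Pr_d(\cdot\mid E)$, and hence under $\Pr_d$. Thus $\hat t_1$ is cheap, and the $t_k$ are not all losing. ∎

### 4.2 Dodging

We now exploit the fact that the learner sees the coins. The role of visible coins is reminiscent of the gap between public and private coins for finite-state verifiers [11].

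Let $1=\gamma_0>\gamma_1>\dots>\gamma_d$ list 1 and the nonzero magnitudes of the transitions between machine states. A transition of magnitude $\gamma_\ell$ has *level* $\ell$. The *profile* $\pi(\hat x)$ of an annotated word maps $(q,q')$ to the least $\ell$ such that some machine path over $\hat x$ leads from $q$ to $q'$ using only levels at most $\ell$. The value is $\infty$ if there is no path. There are finitely many profiles, and $\pi(\hat x)$ and $\pi(\hat y)$ determine $\pi(\hat x\hat y)$.

For a finite set $\mathcal X$ of loops at $\rho$, let $\mathcal C(\mathcal X)$ be the component that concatenates independent uniform samples from $\mathcal X$.

**Lemma 7 (Dodging).** *Let $\mathcal X$ be a finite set of annotated loops at $\rho$ with a common profile, and let $\hat t\in\mathcal X$ be cheap. Suppose that, for every nonempty prefix $\hat p\hat a$ of a word in $\mathcal X$, there is a factorization $\hat t=\hat p'\hat a\hat s$ with $\pi(\hat p')=\pi(\hat p)$ and $\hat p\hat a\hat s\in\mathcal X$. Then $\mathcal C(\mathcal X)$ is winning.*

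*Proof.* Fix such a factorization for each prefix, and let $N=n|\hat t|$. Consider the MDP that emits $u_\rho$ and then proceeds in rounds. A round is a sequence of blocks, and it ends with probability $1/2$ after each block. For each block, chance draws a word of $\mathcal X$ and announces it. The learner has $dN$ tokens per round. After a prefix $\hat p\hat a$, it may spend a token to *switch*, that is, to replace the rest of the block by $\hat s$.

All emitted blocks belong to $\mathcal X$. Within one round, chance may announce any given sequence of blocks $dN+1$ times in a row, and then one copy is emitted unchanged. Under every finite-memory strategy, each bottom component therefore has the factors of $\mathcal C(\mathcal X)$. By Lemmas 1 and 5, it suffices to find a product strategy of infinitesimal cost.

The learner follows the annotations. Call a block *open* if it was not announced as $\hat t$ and has not yet been switched. In an open block, the learner switches immediately after a transition of level $\ell\ge1$, unless it has already spent $N$ tokens on level $\ell$ in this round.

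Let $Y$ be the matrix of a round under this strategy, and let $Y'$ be the matrix of a round in which all blocks are $\hat t$. We show that $[Y]=[Y']$. Lemma 2(1) and the cheapness of $\hat t$ then finish the proof.

Since chance may announce only $\hat t$, we have $[Y]\ge[Y']$. Conversely, take a path that contributes to an entry of $Y$. For columns $\dagger$ and $\mathsf c$, call its last step *terminal* and treat it separately. Let $\ell$ be the largest level of a nonterminal transition that is taken in an open block without causing a switch. If there is none, let $\ell=0$.

Consider a block that was not announced as $\hat t$. The part $\hat p$ before its switching or terminal step uses only levels at most $\ell$. Replace this part by a path over $\hat p'$ with the same endpoints and levels at most $\ell$. If the block has no such step, replace all of it by a path over $\hat t$ in the same way. We obtain a path for the same entry of $Y'$, with the same terminal step and the same transitions of level above $\ell$. Let $\gamma$ be the product of the magnitudes of these common steps.

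If $\ell=0$, both paths have magnitude $\gamma$. If $\ell\ge1$, the original path has exhausted the tokens of level $\ell$, so its magnitude is at most $\gamma\gamma_\ell^N$. Delete cycles between block boundaries from the new path until it has at most $n$ blocks. It then has at most $N$ steps, so its magnitude is at least $\gamma\gamma_\ell^N$. In both cases, $[Y]\le[Y']$. ∎

## 5 Reward Translations with Chance and Choice

Lemma 7 says that a mixture of loops is winning if it contains enough hybrids with a winning loop. We now show that, if the losing loops were not regular, one could add that many hybrids to a losing loop while keeping the mixture losing.

### 5.1 Splicing

Two tools are needed. The first is the shift argument from the theory of better-quasi-orders [24].

**Lemma 8 (Shift).** *Let $\Phi$ map the increasing $r$-tuples from an infinite subset of $\mathbb N$ to $X\times\Gamma^N$, where $X$ is finite. Then there are $k_0<\dots<k_r$ such that $\Phi(k_1,\dots,k_r)$ and $\Phi(k_0,\dots,k_{r-1})$ agree in $X$, and the former is at most the latter in every other coordinate.*

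*Proof.* By Ramsey's theorem, we may assume that the $X$-part is constant. Color each $(r+1)$-tuple by the set of coordinates in which the required inequality fails. On an infinite homogeneous set this color is empty, since otherwise $\Gamma$ would contain an infinite strictly increasing sequence. ∎

The second tool is the set of *signed magnitudes* $+\gamma$, $0$, and $-\gamma$, in their natural order. The sum $\xi\oplus\zeta$ is the argument of larger magnitude, with ties resolved in favor of the negative one. This operation is associative, commutative, idempotent, and monotone, and multiplication by a magnitude distributes over it. We write $\xi^+$ and $\xi^-$ for the magnitudes of the positive and negative parts of $\xi$. Monotonicity gives

$$\zeta^+\le\xi^+\ \Longrightarrow\ \xi\oplus\zeta\le\xi.\tag{3}$$

For nonempty words, let $x\preceq y$ if $x$ and $y$ act identically on residuals and, for all $\rho$ and $z$, whenever $xz$ is a losing loop at $\rho$, so is $yz$. The empty word is related only to itself. A loop $z_1xz_2$ at $\rho$ is losing exactly when $xz_2z_1$ is losing at $\rho z_1$. Hence $\preceq$ is a quasi-order compatible with concatenation.

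**Lemma 9 (Splicing).** *The relation $\preceq$ is a well-quasi-order.*

*Proof.* Suppose that $x_k\not\preceq x_l$ for all $k<l$. We may assume that the $x_k$ are nonempty and act identically on residuals. For $k<l$, choose $\rho_{kl}$ and $z_{kl}$ such that, at $\rho_{kl}$, the loop $x_kz_{kl}$ is losing and the loop $x_lz_{kl}$ is winning. Let $\hat x_{kl}\hat z_{kl}$ be a cheap annotation of the latter, so that $\hat x_{kl}$ annotates $x_l$. By Ramsey's theorem, we may assume that all $\hat x_{kl}$ have the same profile.

The positions of a word $x$ are $0,\dots,|x|$. In an annotated word, the *kind* of a position $i\ge1$ consists of the profile of the first $i-1$ letters, the $i$-th annotated letter, and the action of the first $i$ letters on residuals. Position 0 has a kind of its own. There are finitely many kinds.

*Step 1: a maximal losing mixture.* Fix a triple $I=(j,k,l)$ with $j<k<l$. Write $x=x_k$, annotated as $\hat x=\hat x_{jk}$, and $y=x_l$, annotated as $\hat y=\hat x_{kl}$. Write $z=z_{kl}$ and $\rho=\rho_{kl}$.

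A *splice* is a pair $(i,i')$ of positions of $\hat x$ and $\hat y$ that have the same kind. Its *hybrid* is $x_{\le i}\,y_{>i'}$. For a set $A$ of splices, let $\mathcal X_A$ consist of $xz$ and of the hybrids of $A$ followed by $z$, with their inherited annotations. These are loops at $\rho$. The component $\mathcal C(\mathcal X_\emptyset)$ is losing. Choose an inclusion-maximal $A$ for which $\mathcal C(\mathcal X_A)$ is losing.

**Claim 1.** *Some position $i$ of $x$ occurs in no splice $(i,i')\in A$.*

Suppose otherwise. Then $(0,0)\in A$, so $\mathcal X_A$ contains the cheap loop $\hat t=\hat y\hat z$. All words of $\mathcal X_A$ have the profile of $\hat t$. For a prefix $\hat x_{\le i}$ with $i\ge1$, a splice at $i$ supplies the factorization required by Lemma 7. Every other nonempty prefix ends in a part copied from $\hat t$, and the rest of its own word serves as $\hat s$. Lemma 7 then shows that $\mathcal C(\mathcal X_A)$ is winning, which is a contradiction.

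*Step 2: a certificate of losing.* Let $\mathcal M^I$ emit $u_\rho$ and then alternate forever between a *first phase* and the word $z$. In the first phase, a fair coin selects one of two modes.

- In *random mode*, chance announces and emits $x$ or one of the hybrids of $A$.
- In *controlled mode*, $x$ is emitted, but at position $i$ the learner may take a splice $(i,i')\in A$ and finish with $y_{>i'}$.

Because of the random mode, every bottom component of every finite-memory strategy has the factors of $\mathcal C(\mathcal X_A)$. By Lemmas 5 and 1, $\mathrm{Cost}(\mathcal M^I)\approx1$.

Let $g(q)$ and $g'(q)$ be the least costs from machine state $q$ at the start and at the end of the first phase, and put $g'(\dagger)=0$. A strategy for the first phase, started in $q$, yields a matrix row $\mu$ indexed by $Q\cup\{\dagger,\mathsf c\}$. Let $e$ range over $Q\cup\{\dagger\}$, and put

$$\mathrm{loss}_q(\mu)=\mu(\mathsf c)+\sum_e\mu(e)\,(g'(e)-g(q))^+ .$$

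The Bellman inequality says that every such row satisfies

$$\sum_e\mu(e)\,(g(q)-g'(e))^+\ \le\ \mathrm{loss}_q(\mu).\tag{4}$$

We split this inequality according to the terms on its left. A *test* is a pair $\theta=(q,e)$, and it is *active* if $g(q)>g'(e)$. Put $\kappa_\theta=1/(g(q)-g'(e))$ for active tests and $\kappa_\theta=0$ for the others. For any row $\mu$, let

$$\mathrm{score}_\theta(\mu)=(+[\mu(e)])\oplus(-[\kappa_\theta\,\mathrm{loss}_q(\mu)]).$$

Then (4) holds with $\lesssim$ in place of $\le$ if, and only if, all active tests $(q,e)$ have score at most 0.

The score of a nonnegative combination $\sum_i\alpha_i\mu_i$ is $\bigoplus_i[\alpha_i]\,\mathrm{score}_\theta(\mu_i)$. The largest achievable scores can therefore be computed by backward induction. We use vectors $U$ of signed magnitudes, indexed by a test $\theta$ and a current machine state $p$. By convention, $U(\theta,\dagger)$ is $+1$ if $e=\dagger$ and $0$ otherwise. For given $\theta$, $p$, letter $a$, and move $b$, let

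$$\mathrm{Pos}(U)=\max_{p'}\,[P(p,a,b,p')]\,U(\theta,p')^+,$$

$$\mathrm{Neg}(U)=\max\Big([\kappa_\theta\,c(p,a,b)],\ \max_{p'}\,[P(p,a,b,p')]\,U(\theta,p')^-\Big),$$

where $p'$ ranges over $Q\cup\{\dagger\}$. One step of the induction is

$$(T_aU)(\theta,p)=\max_b\big((+\mathrm{Pos}(U))\oplus(-\mathrm{Neg}(U))\big).$$

The final vector $F$ assigns to $(\theta,p)$ the score of the unit row at $p$. Thus $F(\theta,p)^+$ is 1 if $p=e$ and 0 otherwise.

Along $y$, put $V_{|y|}=F$ and $V_{i'}=T_aV_{i'+1}$, where $a$ is the letter after position $i'$. Along $x$, let $U_i$ be the coordinatewise maximum of $T_aU_{i+1}$ and of all $V_{i'}$ with $(i,i')\in A$. Here $a$ is the letter after position $i$, and $F$ replaces $T_aU_{i+1}$ when $i=|x|$. The vectors $U_i$ give the largest scores in controlled mode. The positive parts of all these vectors lie in $\Gamma$.

**Claim 2.** *If a splice $(i,i')$ satisfies $V_{i'}^+\le U_i^+$, then it belongs to $A$. In particular, $V_{i'}\le U_i$.*

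Let $A'=A\cup\{(i,i')\}$. Turn $\mathcal M^I$ into a chain $\mathcal M'$ by replacing the controlled mode with a *hidden mode*. There, on arrival at each position of $x$, chance chooses uniformly between continuing and taking one of the splices of $A'$ that start at that position. The random mode is unchanged.

The largest scores in hidden mode obey the recursion for $U$, with $A'$ in place of $A$ and with $\oplus$ in place of the maximum over continuations. By (3) and backward induction, they are at most the corresponding entries of $U$.

Fix an optimal positional strategy for $\mathcal M'$. Its first-phase row from $q$ is $(\mu_{\rm r}+\mu_{\rm h})/2$, where $\mu_{\rm r}$ and $\mu_{\rm h}$ are the rows of the two modes. For an active test $\theta=(q,e)$, let $\mu_{\rm c}$ be a row of the controlled mode with score $U_0(\theta,q)$. Then

$$\mathrm{score}_\theta(\mu_{\rm r})\oplus\mathrm{score}_\theta(\mu_{\rm h})\ \le\ \mathrm{score}_\theta(\mu_{\rm r})\oplus\mathrm{score}_\theta(\mu_{\rm c})\ \le\ 0,$$

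because $(\mu_{\rm r}+\mu_{\rm c})/2$ satisfies (4).

Observe $\mathcal M'$ only at its start and at the phase boundaries, and let $v$ be the optimal cost of $\mathcal M^I$ at these points. We have just verified (2) for the first phase. For $u_\rho$ and $z$, it follows from the Bellman inequalities of $\mathcal M^I$. Lemma 2(2) gives $\mathrm{Cost}(\mathcal M')\gtrsim\mathrm{Cost}(\mathcal M^I)\approx1$.

The bottom component of $\mathcal M'$ is therefore losing. It has the factors of $\mathcal C(\mathcal X_{A'})$, so Lemma 5 and the maximality of $A$ prove the claim.

*Step 3: comparing certificates.* We now mark the dependence on the triple by a superscript. For $j<k<l<m$, let $I=(j,k,l)$ and $J=(k,l,m)$. Both $V^I$ and $U^J$ are indexed by the positions of the same annotated word $\hat x_{kl}$. Call the quadruple *dominated* if $(V^I_i)^+\le(U^J_i)^+$ at every position $i$. By Ramsey's theorem, we may assume that either all quadruples are dominated or none is.

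Suppose that all are. For each triple $I$, let $i(I)$ be a position given by Claim 1. Apply Lemma 8 to the kind of $i(I)$ and the vector $(U^I_{i(I)})^+$. We obtain $I$ and $J$ as above such that $(i(I),i(J))$ is a splice for $I$ and

$$(V^I_{i(J)})^+\le(U^J_{i(J)})^+\le(U^I_{i(I)})^+ .$$

By Claim 2, this splice belongs to $A^I$, contrary to the choice of $i(I)$.

Suppose instead that none is. For each quadruple, take the last position $i$ at which domination fails. It is not the final position, because $F^+$ does not depend on the triple. Let $a$ be the next letter, let $(\theta,p)$ be a failing coordinate, and let $b$ attain the maximum in $V^I_i(\theta,p)$. For these $\theta,p,a,b$,

$$(V^I_{i+1})^+\le(U^J_{i+1})^+,\qquad \mathrm{Pos}(V^I_{i+1})>\mathrm{Neg}^I(V^I_{i+1}),\qquad \mathrm{Pos}(V^I_{i+1})>U^J_i(\theta,p)^+ .\tag{5}$$

Note that $\mathrm{Pos}$ is monotone in the positive parts of its argument and does not depend on the triple.

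Apply Lemma 8 to the finite data $(\theta,p,a,b,\text{kind of }i+1)$ and the vector $(U^J_{i+1})^+$. We obtain triples $H=(h,j,k)$, $I=(j,k,l)$, and $J=(k,l,m)$, with failing positions $i$ for $(H,I)$ and $i'$ for $(I,J)$. The two failures have the same finite data, and $(U^J_{i'+1})^+\le(U^I_{i+1})^+$.

The pair $(i+1,i'+1)$ is thus a splice for $I$. By the first part of (5) for $(I,J)$, it satisfies the hypothesis of Claim 2. Hence $U^I_{i+1}\ge V^I_{i'+1}$, and the second part of (5) gives

$$\mathrm{Pos}(U^I_{i+1})\ge\mathrm{Pos}(V^I_{i'+1})>\mathrm{Neg}^I(V^I_{i'+1})\ge\mathrm{Neg}^I(U^I_{i+1}).$$

By the recursion for $U^I$, it follows that $U^I_i(\theta,p)^+\ge\mathrm{Pos}(U^I_{i+1})$. However, the first and third parts of (5) for $(H,I)$ give

$$\mathrm{Pos}(U^I_{i+1})\ge\mathrm{Pos}(V^H_{i+1})>U^I_i(\theta,p)^+ .$$

This contradiction completes the proof. ∎

### 5.2 The Impossibility Theorem

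**Theorem 1 (Chance and Choice).** *For a Borel property $W$, the following are equivalent.*

1. *$W$ is translatable by reward machines with choices and coins.*
2. *$W$ is Markov equivalent to an ω-regular language.*
3. *There is one deterministic machine without choices, whose rewards and discounts depend on a single parameter $\varepsilon$, that is 0-correct on every MDP for all sufficiently small $\varepsilon>0$.*

*Proof.* Assume the first statement. If all chains give $W$ the same probability, then $W$ is Markov equivalent to $\emptyset$ or $\Sigma^\omega$. Otherwise, the preceding lemmas apply. The losing loops at each residual are upward closed under $\preceq$, so they form a regular language by Lemma 9 and [12].

We pass to an ω-language in the manner of [9]. Let $\psi$ be a morphism onto a finite monoid that recognizes these languages, the action on residuals, and the empty word. For $s,e$ with $se=s$ and $e=e^2\in\psi(\Sigma^+)$, membership of $ut^\omega$ in $W$ is the same for all $u\in\psi^{-1}(s)$ and $t\in\psi^{-1}(e)$. Let $L$ be the union of the sets $\psi^{-1}(s)\,\psi^{-1}(e)^\omega$ for which membership holds.

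Every ultimately periodic word has the form $ut^\omega$ for some such pair $(s,e)$. Moreover, an ultimately periodic word in $\psi^{-1}(s)\,\psi^{-1}(e)^\omega$ has this form for that very pair, because two of its cut points have the same suffix. Hence $L$ and $W$ contain the same ultimately periodic words.

Run any chain together with the residual automaton and a deterministic parity automaton for $L$. In a reachable bottom component, choose closed paths as in Lemma 6, each of which uses every edge. They are all winning if the component is accepting for $L$, and all losing otherwise. By Lemma 6, the component is winning exactly when it is accepting. Thus $W$ and $L$ agree almost surely.

That the second statement implies the third is the known limit construction for parity conditions [2, 14, 17], which we recall. Use priorities $i\ge1$, and accept when the least recurring priority is even. Give priority $i$ the discount $1-\varepsilon^i$, and pay $\varepsilon^i$ if $i$ is even and nothing otherwise. The expected return of each positional strategy tends to its acceptance probability. There are finitely many such strategies, and one of them is optimal for the parity condition.

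The third statement trivially implies the first. ∎

**Corollary 1.** *None of the following properties over $\{a,b\}$ is translatable, where $a$ has weight $+1$ and $b$ has weight $-1$:*

1. *mean payoff: the limit inferior of the average weight is positive;*
2. *energy: no prefix has negative weight;*
3. *promptness: the blocks of consecutive $b$'s have bounded length.*

*Proof.* The first two contain $(a^ib^j)^\omega$ exactly when $i>j$ and $i\ge j$, respectively. By pumping, no ω-regular language does. The third has the same ultimately periodic words as "infinitely many $a$'s", and an ω-regular language is determined by such words. A fair coin gives these two properties probabilities 0 and 1. ∎

*Remark 1.* Both the maximal and the minimal probability of positive mean payoff are attained by positional strategies [8]. Positionality of a property and of its complement, the criterion isolated in [19], is therefore not sufficient outside the ω-regular languages.

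*Remark 2.* The impossibility also holds for average rewards, and for total or reachability sums of nonnegative rewards with finite values. Translatability was used only to obtain the strict inequalities (1) on finite families. The same argument yields them for these aggregators, and discounting by a factor close to 1 preserves them [26].

## 6 Reward Translations with an Adversary

In an *adversarial* reward machine, the moves at some states are chosen by an opponent who minimizes the return. The product is a turn-based discounted game. Both players have optimal positional strategies, and such games can be solved by model-free learning [23].

In the machine below, the opponent's moves are *settle* and *audit*. A strategy of the learner induces a strategy on the MDP by simulating the machine against an opponent who always audits.

**Definition 5 (Weighted Rabin Automaton).** *A weighted Rabin automaton is a deterministic automaton with $k$ triples $(R_i,G_i,w_i)$, where $R_i$ and $G_i$ are sets of transitions and $w_i$ assigns real weights to transitions. A run is accepting if, for some $i$, it takes $R_i$ finitely often, it takes $G_i$ infinitely often, and the limit inferior of its average $w_i$-weight is positive.*

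These automata express all ω-regular properties, the mean-payoff property of Corollary 1, and the conjunction of the two.

**Theorem 2 (Adversary).** *Let $W$ be accepted by a weighted Rabin automaton with $n$ states and $k$ triples. There is an adversarial reward machine with $(3k+2)n$ states and parameters $\eta,\varepsilon$ that has the following property. For every MDP $\mathcal M$, all sufficiently small $\eta>0$, and all sufficiently small $\varepsilon>0$ (depending on $\eta$), every optimal positional strategy of the learner induces a strategy that attains $\mathrm{PSem}(\mathcal M)$.*

*Proof.* The machine tracks the state of the automaton and a mode. Let $\tau$ be the current transition of the automaton, and let $\Delta$ exceed all absolute weights by at least 1. Settling has discount 0, and every other step has discount $1-\varepsilon$.

- In mode *wait*, which is initial, the reward is 0. The learner either stays or *claims* an index $i$, which leads to mode $\mathit{offer}_i$.
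- In mode $\mathit{offer}_i$, the opponent either settles with reward 1, or audits with reward $\varepsilon^{-1/2}$ and moves to $\mathit{work}_i$.
- In modes $\mathit{work}_i$, $\mathit{errand}_i$, and *fail*, the opponent either settles with reward 0 or audits. Auditing pays $w_i(\tau)-\eta$ in $\mathit{work}_i$ and $-\Delta$ in the other two modes.

In the last group of modes, *fail* is absorbing, and it is entered whenever $\tau\in R_i$. Otherwise, $\mathit{work}_i$ changes to $\mathit{errand}_i$ with probability $\eta$, and $\mathit{errand}_i$ changes back when $\tau\in G_i$.

We may include the state of the automaton in that of $\mathcal M$. Consider the last group of modes under permanent auditing. Call a product state *solvent* if some positional strategy, a *witness*, reaches from it only bottom components with nonnegative mean reward.

A witness satisfies $W$ almost surely. Indeed, such a component avoids *fail* and does not lie inside $\mathit{errand}_i$. So it avoids $R_i$, visits both $\mathit{work}_i$ and $\mathit{errand}_i$, and takes a transition of $G_i$. Its rewards are at most $w_i-\eta$, so its mean $w_i$-weight is at least $\eta$.

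Conversely, take a bottom component of a finite-memory strategy on $\mathcal M$ in which $W$ holds. It projects to an end component that, for some $i$, avoids $R_i$, meets $G_i$, and has optimal mean $w_i$-weight $\gamma>0$. Within this end component, use a mean-optimal positional strategy in $\mathit{work}_i$, and head for $G_i$ in $\mathit{errand}_i$. A work phase and the following errand have expected total reward $\gamma/\eta-O(1)$. For small $\eta$, all states of all such end components are therefore solvent in mode $\mathit{work}_i$. Fix such an $\eta$.

Call a claim of $i$ at $s$ *safe* if $s$ has an action all of whose successors are solvent in $\mathit{work}_i$. We have shown that the largest probability of making a safe claim is at least $\mathrm{PSem}(\mathcal M)$.

Now let $\varepsilon\to0$, keeping in mind that each player has finitely many positional strategies. Against a witness, every positional reply leaves an expected return of at least $-O(1)$. Against a strategy that is not a witness, the opponent settles exactly in the bottom components of nonnegative mean, and the expected return is $-\Omega(1/\varepsilon)$. For small $\varepsilon$, an optimal strategy is thus a witness at every solvent state.

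Because of the payment $\varepsilon^{-1/2}$, the opponent's choice in $\mathit{offer}_i$ has value 1 if the successor is solvent. Otherwise, its value tends to $-\infty$. Safe claims therefore have value 1, and other claims have negative value, while waiting forever yields 0. An optimal strategy makes only safe claims, and it satisfies $W$ almost surely after making one.

Its return is the expectation of $(1-\varepsilon)^T$, where $T$ is the time of the claim. For each positional strategy, this expectation tends to the probability of claiming. For small $\varepsilon$, an optimal strategy hence maximizes the probability of a safe claim. ∎

*Remark 3.* The construction shows where the proof of Theorem 1 needs a single player. With one player, the test MDP supplies a potential that turns all rewards into nonnegative costs. With two, the opponent can cap an arbitrarily large gain and the learner can decline an arbitrarily large loss. Together they convert the sign of a mean payoff into a value of 0 or 1.

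## 7 Conclusion

Automata-theoretic RL began by showing that ω-regular requirements can be translated to rewards [15]. It was then found that the translation depends on how the requirement is presented [19]. Theorem 1 gives a limit that does not depend on the presentation. As long as the result is an MDP and the machine has bounded size, no use of memory, nondeterminism, randomization, or tuning reaches beyond ω-regularity. Theorem 2 shows that passing from MDPs to games does.

We have not determined the exact power of adversarial machines. In particular, the construction of Theorem 2 uses stakes that are unbounded compared with the reward for success, and we do not know whether this is necessary.
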